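# Calmness of Linear Bilevel Problems under Decision-Dependent Tightenings of the Lower Level Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the solution-set mapping of an optimistic linear bilevel problem is calm if the right-hand sides are perturbed by continuous functions of the leader's decision. We assume that the shared constraint set is bounded and that the problem stays feasible under all small constant perturbations. For relaxations of one level, tightenings of the upper level, and perturbations of arbitrary sign, the answer is the same as for constant perturbations, and we characterize it explicitly. For tightenings of the lower level, calmness is undecidable. This holds even with two leader variables, nine follower variables, a fixed upper level, unique follower responses, and a unique solution. With one leader variable, the question is decidable. For pricing problems without coupling constraints, the known calmness result for constant perturbations extends to continuous ones.

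*Key words and phrases.* Linear bilevel optimization, Calmness, Coupling constraints, Undecidability, Word problem.

## 1. Introduction

The constraints of a bilevel model are rarely known exactly, and the error usually depends on what the leader does. If the follower's resources are a nonlinear function of the leader's decision, the error of a linear model varies with that decision. The same is true of a safety margin kept by the follower. One would like to know whether small errors of this kind have only a small effect on the solution.

For errors that do not depend on the decision, this was studied by Lefebvre et al. (2026). They show that the solution-set mapping of a linear bilevel problem is calm if there are no coupling constraints or if only the upper level is relaxed. They give counterexamples for upper-level tightenings, lower-level relaxations, and lower-level tightenings. We let the perturbation be a continuous function $\varepsilon=(\varepsilon^u,\varepsilon^l)$ of $x$ and consider

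$$
\begin{aligned}
\min_{x,y}\quad & F(x,y):=c^\top x+d^\top y\\
\text{s.t.}\quad & Ax+By\ge a-\varepsilon^u(x),\\
& y\in T(x,\varepsilon^l(x)),
\end{aligned}\tag{1}
$$

where

$$T(x,\delta^l):=\arg\min_{y'}\{e^\top y' : Cx+Dy'\ge b-\delta^l\}.$$

Here, $x\in\mathbb R^{n_x}$, $y\in\mathbb R^{n_y}$, and there are $m$ upper-level and $\ell$ lower-level constraints. Nonnegative perturbations are relaxations and nonpositive ones are tightenings. Our question is whether decision dependence changes which instances are calm, and whether these instances can be recognized. Throughout, we assume a bounded shared constraint set and feasibility under all small constant perturbations.

Our first contribution is that the three unstable cases above are not alike. Upper-level tightenings and lower-level relaxations affect exactly the same instances, whether or not they depend on the decision. Calmness holds if and only if some solution is a limit of bilevel-feasible points that satisfy the upper-level constraints strictly.

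Our main contribution concerns lower-level tightenings, for which no criterion can be checked by an algorithm. From a piecewise affine map $f$ of a sphere into a finite simplicial complex, we build a linear bilevel problem that is calm if and only if $f$ is not null-homotopic. With two leader variables, this encodes the word problem for groups. The threshold of two variables is sharp, and calmness is complete for the co-recursively enumerable sets. Moreover, no computable bound limits the degree of the polynomial perturbation that is needed to reveal an instability. Table 1 summarizes the results.

TABLE 1. Calmness at 0 of linear bilevel (LB) and pricing problems under continuous decision-dependent perturbations, given the standing assumption of Section 2.

| Problem | Perturbations | Calm? | Same as for constants? |
|---|---|---|---|
| LB, $B=0$ | arbitrary | always (Theorem 2) | ✓ |
| LB | $\varepsilon^u\ge0,\ \varepsilon^l=0$ | always (Theorem 2) | ✓ |
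| LB | $\varepsilon^u\le0,\ \varepsilon^l=0$ | iff (2) holds (Theorem 2) | ✓ |
| LB | $\varepsilon^u=0,\ \varepsilon^l\ge0$ | iff (2) holds (Theorem 2) | ✓ |
| LB | arbitrary | iff (2) holds (Theorem 2) | ✓ |
| LB | $\varepsilon^u=0,\ \varepsilon^l\le0$ | **undecidable** for $n_x=2$, decidable for $n_x=1$ (Theorems 5, 6) | ✗ Example 3 |
| Pricing | $\varepsilon^u\ge0$, any $\varepsilon^l$ | always (Theorem 7) | ✓ |
| Pricing | $\varepsilon^u\le0,\ \varepsilon^l=0$ | iff calm for constants (Theorem 7) | ✓ |

Let us relate this to earlier work. The decision version of linear bilevel optimization is in NP (Buchheim 2023). Calmness under constant perturbations is a first-order statement over the reals and hence decidable (Tarski 1951). Sugishita and Carvalho (2026) prove Lipschitz continuity of the feasible set and the optimal value under constant perturbations if there are no coupling constraints. Beck et al. (2023) exhibit a severely ill-behaved nonlinear problem, and Royset (2024) restores stability by changing the formulation.

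Stability under all small continuous perturbations goes back to the essential fixed points of Fort (1950). The closest result to ours is due to Franek and Krčál (2015), to whom we owe the idea of linking computational questions of robustness to the extension of maps. Building on Čadek et al. (2014), they show that robust solvability of three piecewise linear equations on a four-dimensional complex is undecidable. Their obstruction comes from the equations. With at most two equations and any number of inequalities, their problem is decidable. Our instances have only inequalities, which can all be satisfied strictly, and their total dimension is fixed. The topology comes from the two levels: the part of the follower's convex feasible set that violates the convex coupling constraints can carry an arbitrary fundamental group.

Section 2 contains the definitions and two lemmas. Section 3 treats the cases in which decision dependence has no effect. Section 4 is devoted to lower-level tightenings and Section 5 to pricing problems. We conclude in Section 6.

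## 2. Preliminaries

Vectors carry the maximum norm, $\mathbf 1$ is the vector of ones, and $(\cdot)_+$ is the componentwise positive part. For $z=(x,y)$, we define the slacks

$$s^u(z):=Ax+By-a,\qquad s^l(z):=Cx+Dy-b,$$

and the shared constraint set $P_0:=\{z: s^u(z)\ge0,\ s^l(z)\ge0\}$.

**Standing Assumption.** *The set $P_0$ is bounded, and the bilevel problem is feasible for all sufficiently small constant perturbations.*

Fix a box $\Omega\subset\mathbb R^{n_x}$ whose interior contains the projection of $P_0$. A *perturbation* is a continuous map $\varepsilon:\Omega\to\mathbb R^{m+\ell}$, and $\|\varepsilon\|$ is its supremum norm. Vectors $\delta$ are identified with constant maps. We write $\mathcal F(\varepsilon)$, $\mathcal S(\varepsilon)$, and $v(\varepsilon)$ for the feasible set, the solution set, and the optimal value of (1) with $x\in\Omega$. For small perturbations, the restriction to $\Omega$ is redundant. A perturbation "of one level" vanishes on the other level.

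The mapping $\mathcal S$ is *calm* relative to a class of perturbations if there are $\kappa,\eta>0$ such that

$$\operatorname{dist}(z,\mathcal S(0))\le\kappa\|\varepsilon\|$$

for all $\varepsilon$ in the class with $\|\varepsilon\|\le\eta$ and all $z\in\mathcal S(\varepsilon)$. It is *outer semicontinuous* relative to the class if every limit of points $z_j\in\mathcal S(\varepsilon_j)$, with $\varepsilon_j$ in the class and $\|\varepsilon_j\|\to0$, lies in $\mathcal S(0)$. Both notions always refer to the point 0. Calmness implies outer semicontinuity because $\mathcal S(0)$ is closed.

We use two classic facts. First, the feasible set, the solution set, and the optimal value of a linear program are Lipschitz continuous in the right-hand side wherever they are nonempty or finite, respectively, with sets measured in the Hausdorff distance (Hoffman 1952; Schrijver 1986, Chapter 10). In particular, $T$ is Lipschitz continuous on its domain. Since $\mathcal F(0)\neq\emptyset$, the follower's dual is feasible, so $T$ is nonempty whenever the follower's problem is feasible. The second fact is the following.

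**Theorem 1** (Robinson 1981)**.** *Let the graph of a set-valued map $\Gamma$ be a finite union of polyhedra. Then there are $\kappa,\eta>0$ such that, for $\|h\|\le\eta$, every point of $\Gamma(h)$ is within distance $\kappa\|h\|$ of some point of $\Gamma(0)$.*

By complementary slackness, the graph of $\delta\mapsto\mathcal F(\delta)$ is a finite union of polyhedra. Hence, $\mathcal F(\varepsilon)$ is compact for every perturbation $\varepsilon$. Applying the standing assumption to $\delta=-t\mathbf 1$ gives a point $\bar z=(\bar x,\bar y)$ with $s^u(\bar z)>0$ and $s^l(\bar z)>0$. Applying it to $\delta=(-t\mathbf 1,0)$ shows that

$$\mathcal F^\circ:=\{z\in\mathcal F(0): s^u(z)>0\}$$

is nonempty.

**Lemma 1.** *There are $L,\eta>0$ with the following property. If $\|\varepsilon\|\le t\le\eta$ and $z\in\mathcal F(0)$ satisfies $s^u(z)\ge Lt\mathbf 1$, then $\mathcal F(\varepsilon)$ contains a point within distance $Lt$ of $z$. In particular, $\mathcal S(\varepsilon)\ne\emptyset$ for all small $\varepsilon$.*

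*Proof.* Let $\eta:=\min_i s^l_i(\bar z)$, $\mu:=t/\eta$, and $(x',\hat y):=(1-\mu)z+\mu\bar z\in P_0$. This point has lower-level slack at least $t\mathbf 1$, so $T(x',\varepsilon^l(x'))\neq\emptyset$. Since $\|x'-x\|=O(t)$, this set contains some $y'$ with $\|y'-y\|=O(t)$, where the constants do not depend on $z$ or $\varepsilon$. For large $L$, we thus have $\|(x',y')-z\|\le Lt$ and $s^u(x',y')\ge t\mathbf 1$, so $(x',y')\in\mathcal F(\varepsilon)$. The last claim follows by taking $z\in\mathcal F^\circ$. □

**Lemma 2.** *The mapping $\mathcal S$ is calm relative to a class of perturbations if and only if there is an $L$ such that $v(\varepsilon)\le v(0)+L\|\varepsilon\|$ for all small $\varepsilon$ in the class.*

*Proof.* Necessity holds because $\mathcal S(\varepsilon)\neq\emptyset$ and $F$ is Lipschitz continuous. For sufficiency, apply Theorem 1 to

$$\Gamma(\delta,h):=\{z\in\mathcal F(\delta):F(z)\le v(0)+h\}.$$

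We have $\Gamma(0,0)=\mathcal S(0)$, and every $(x,y)\in\mathcal S(\varepsilon)$ lies in $\Gamma(\varepsilon(x),L\|\varepsilon\|)$. □

## 3. Relaxations and Upper-Level Tightenings

The cases in this section are governed by the condition

$$\mathcal S(0)\cap\operatorname{cl}\mathcal F^\circ\neq\emptyset.\tag{2}$$

**Theorem 2.** *Let the standing assumption hold. Then $\mathcal S$ is calm relative to upper-level relaxations. Moreover, the following are equivalent, and they hold if $B=0$.*

*(a) Condition (2) holds.*

*(b) $\mathcal S$ is calm relative to all perturbations.*

*(c) $\mathcal S$ is calm relative to constant upper-level tightenings.*

*(d) $\mathcal S$ is calm relative to constant lower-level relaxations.*

*Proof.* An upper-level relaxation satisfies $v(\varepsilon)\le v(0)$, so the first claim follows from Lemma 2.

Assume (a). Since $\mathcal F(0)$ is a finite union of polytopes, one of them contains both a point $z^*\in\mathcal S(0)$ and a point $z^1\in\mathcal F^\circ$. The point $z^*+\mu(z^1-z^*)\in\mathcal F(0)$ has upper-level slack at least $\mu s^u(z^1)$. We take $\mu$ to be a suitable multiple of $\|\varepsilon\|$. Lemma 1 then gives a point of $\mathcal F(\varepsilon)$ within distance $O(\|\varepsilon\|)$ of $z^*$, and Lemma 2 gives (b).

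Clearly, (b) implies (c) and (d). Further, (c) implies (a) because $\emptyset\ne\mathcal S(-t\mathbf 1,0)\subseteq\mathcal F^\circ$ for small $t>0$.

Assume (d). For small $t>0$, let $\delta:=(0,t\,s^l(\bar z))$ and $z\in\mathcal S(\delta)$. The point $z':=(z+t\bar z)/(1+t)$ satisfies

$$s^l(z')=\frac{s^l(z)+\delta^l}{1+t},\qquad s^u(z')=\frac{s^u(z)+t\,s^u(\bar z)}{1+t}>0.$$

Thus, $z'$ satisfies the unperturbed lower-level constraints, with the same active set that $z$ has in the perturbed ones. Optimality for the follower only depends on the active set, so $z'\in\mathcal F^\circ$. Letting $t\to0$ gives (a).

Finally, let $B=0$ and $(x^*,y^*)\in\mathcal S(0)$. For $\mu\in(0,1]$, the decision $(1-\mu)x^*+\mu\bar x$ satisfies the upper-level constraints strictly and leaves the follower's problem feasible. It has an optimal response within distance $O(\mu)$ of $y^*$, so (a) holds. □

## 4. Lower-Level Tightenings

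The proof of Theorem 2 uses a relaxation to push the follower out of the original feasible set. A tightening cannot do this, and now it matters whether the perturbation depends on the decision.

**Example 3.** *Consider*

$$
\begin{aligned}
\min_{x,y}\quad & x\\
\text{s.t.}\quad & -1\le x\le1,\qquad y_j\le y_0+\sum_{1\le i\le5,\ |i-j|\ge2}y_i\quad(j=1,\dots,5),\\
& y\in\arg\min_{y'}\Big\{\sum_{i=0}^5y'_i:\ 0\le y'\le3\cdot\mathbf 1,\ y'_1\ge-x,\ y'_5\ge x,\ y'_0\ge4x-2\Big\}.
\end{aligned}
$$

*The feasible decisions are $\{0\}\cup[2/3,1]$, and the standing assumption holds.*

*Take a constant lower-level tightening of small norm $t>0$. Coupling constraint 1 is violated for $x\le-5t$, and coupling constraint 5 is violated at $x=5t$. Since $y\ge0$, constraints $i$ and $j$ with $|i-j|\ge2$ are never violated together. If no $x\in[-5t,5t]$ were feasible, connectedness would force constraint 2 to be violated somewhere, and likewise constraint 4. As $y_2$ and $y_4$ do not depend on $x$, this would give $y_2>y_4$ and $y_4>y_2$. Hence, the solution satisfies $|x|\le5t$, and $\mathcal S$ is calm relative to constant lower-level tightenings.*

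*Now tighten three sign constraints to $y_2\ge t(-x)_+$, $y_3\ge t$, and $y_4\ge t\,x_+$. Constraint 2 is violated for $x<0$, constraint 3 for $x=0$, and constraint 4 for $0<x\le1/2$. The solution thus jumps beyond $1/2$ for every small $t>0$.*

In this example, the destabilizing perturbation traces a path through the five constraints. With two leader variables, it has to fill in a loop.

### 4.1. A Bilevel Problem for Every Homotopy Class

Let $\Box:=[-1,1]^n$. Let $\Sigma$ be a finite simplicial complex on the vertices $1,\dots,r$ whose simplices have at most $k$ vertices. We realize it as

$$|\Sigma|:=\{\alpha\in\mathbb R^r_{\ge0}:\ \mathbf 1^\top\alpha=1,\ \operatorname{supp}\alpha\in\Sigma\}.$$

Let $f:\partial\Box\to|\Sigma|$ be continuous and piecewise affine with rational data. The map $f$ is *null-homotopic* if it extends continuously to a map $\Box\to|\Sigma|$. Adding isolated vertices does not affect this property, so we assume $r\ge N:=2k+1$.

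We first construct the coupling constraints, using the moment curve as in Gale (1963). Let $W$ be the $N\times r$ matrix with columns $(1,j,\dots,j^{2k})^\top$, $j=1,\dots,r$. The set $Q:=W\mathbb R^r_{\ge0}$ is a full-dimensional polyhedral cone of vectors $p=(p_0,\dots,p_{2k})$, and we describe it by its facet inequalities. For $\sigma\in\Sigma$, the product $\prod_{i\in\sigma}(j-i)^2$ is a polynomial in $j$ of degree at most $2k$. Hence, there is a linear function $\pi_\sigma$ with

$$\pi_\sigma(W\alpha)=\sum_{j=1}^r\alpha_j\prod_{i\in\sigma}(j-i)^2 .$$

For an integer $M>0$, we define the sublinear function $\psi$ and the set $U$ by

$$\psi(p):=\max_{\sigma\in\Sigma}\big(p_0-M\pi_\sigma(p)\big),\qquad U:=\{p\in Q:\psi(p)>0\}.$$

**Lemma 3.** *For sufficiently large $M$, the following hold.*

*(a) $\psi(W\alpha)=\mathbf 1^\top\alpha$ whenever $\alpha\ge0$ is supported on a simplex of $\Sigma$.*

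*(b) $\psi(W\mathbf 1)<0$.*

*(c) There is a continuous map $R:U\to|\Sigma|$ with $R(\theta W\alpha)=\alpha$ for all $\alpha\in|\Sigma|$ and $\theta>0$.*

*Proof.* For $\alpha\ge0$, we have $\pi_\sigma(W\alpha)\ge0$, with equality if and only if $\operatorname{supp}\alpha\subseteq\sigma$. This gives (a), and it gives (b) because $r>k$.

Any $2k$ columns of $W$ are linearly independent. Hence, $W$ embeds $|\Sigma|$ into the polytope $Q_1:=\{p\in Q:p_0=1\}$, and the image is the zero set of $\min_\sigma\pi_\sigma$ on $Q_1$. Being a finite complex, this image is a retract of an open neighborhood $O$ (Hatcher 2002, Theorem A.7). By compactness, $O$ contains $\{p\in Q_1:\min_\sigma\pi_\sigma(p)<1/M\}$ for large $M$. If $p\in U$, then $p_0>0$ and $p/p_0$ lies in this set. We define $R(p)$ by retracting $p/p_0$ and inverting the embedding. □

Fix such an $M$, and let $\bar p\in\operatorname{int}Q$ be the positive multiple of $W\mathbf 1$ with $\psi(\bar p)=-2$.

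Next, we construct the follower. Let $\hat f(x):=\|x\|\,f(x/\|x\|)$ and $\hat f(0):=0$. This map is continuous and piecewise linear. Hence,

$$\Phi(x,\rho):=W\big(\hat f(x)-\rho\mathbf 1\big)_++(2x_1-1)_+\,\bar p$$

is a continuous piecewise affine map from $\mathbb R^{n+1}$ to $Q$.

We write $\Phi$ as a difference of convex functions in the standard way. Choose affine functions $l_j$ whose zero sets cut $\mathbb R^{n+1}$ into cells on which $\Phi$ is affine. If $g$ is a large multiple of $\sum_j|l_j|$, then $g$ and all $g_i:=g+\Phi_i$ are convex. Each of them is thus a maximum of finitely many affine functions. Choose $K$ so large that

$$h(x,\rho):=K\rho+g(x,\rho)+\sum_i g_i(x,\rho)$$

is strictly increasing in $\rho$. Let $y(x):=(0,g(x,0),\Phi(x,0))$, and choose a rational $\beta>\max_{x\in\Box}\|y(x)\|$. The bilevel problem is

$$\min_{x,y}\ x_1\quad\text{s.t.}\quad x\in\Box,\quad\psi(p)\le0,\quad y=(\rho,q,p)\text{ solves (4)},\tag{3}$$

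with the lower-level problem

$$
\begin{aligned}
\min_{\rho,q,p}\quad & K\rho+(N+1)q+\sum_i p_i\\
\text{s.t.}\quad & \rho\ge0,\qquad q\ge g(x,\rho),\qquad p_i+q\ge g_i(x,\rho)\quad(i=0,\dots,2k),\\
& p\in Q,\qquad\|(\rho,q,p)\|\le\beta.
\end{aligned}\tag{4}
$$

Every constraint stands for finitely many linear inequalities. For fixed $n$ and $\Sigma$, the upper level does not depend on $f$, and the rational data of (4) can be computed from $f$.

The follower's objective equals

$$h(x,\rho)+\big(q-g(x,\rho)\big)+\sum_i\big(p_i+q-g_i(x,\rho)\big).\tag{5}$$

Hence, $y(x)$ is the unique response to $x\in\Box$. Lemma 3(a) gives

$$\psi(\Phi(x,0))=\|x\|\qquad\text{if }x_1\le1/2,\tag{6}$$

so $(0,y(0))$ is the unique solution of (3).

It remains to check the standing assumption. The shared constraint set is bounded. For small $\eta>0$, the point

$$\big(\eta,\ g(x,\eta)+\eta,\ \Phi(x,\eta)+\eta\bar p\big)$$

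is strictly feasible for (4), uniformly in $x\in\Box$. Thus, the follower's problem stays feasible on all of $\Box$ under small perturbations. At $x^\circ:=(7/8,0,\dots,0)$, sublinearity gives $\psi(\Phi(x^\circ,0))\le7/8-3/2<0$. By the Lipschitz continuity of $T$, the decision $x^\circ$ is feasible under every small perturbation.

**Theorem 4.** *Consider Problem (3).*

*(i) If $f$ is not null-homotopic, then $\mathcal S$ is calm relative to all lower-level tightenings.*

*(ii) If $f$ is null-homotopic, there are an integer $\nu$ and polynomial lower-level tightenings $\varepsilon_t$ of degree at most $\nu$, with coefficients of size $O(t)$, such that for small $t>0$ the set $\mathcal S(\varepsilon_t)$ is nonempty and contained in $\{x_1>1/2\}$. In particular, $\mathcal S$ is not outer semicontinuous relative to these tightenings.*

*Proof.* Let $\lambda>0$ be a Lipschitz constant of both $\psi$ and $\psi\circ W$.

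(i) Let $\varepsilon\ne0$ be a small lower-level tightening. On $\Box$, the map $x\mapsto T(x,\varepsilon^l(x))$ is continuous and has nonempty, compact, and convex values. Its element of least Euclidean norm is therefore a continuous selection $\tilde y=(\tilde\rho,\tilde q,\tilde p)$. We have $\|\tilde y(x)-y(x)\|\le t:=L\|\varepsilon\|$ for a constant $L>0$. Moreover, $\tilde p(x)\in Q$ because $\varepsilon$ is a tightening.

Let $\theta:=2\lambda t$, which we may assume to be at most $1/2$. We claim that

$$\psi(\tilde p(x))\le0\qquad\text{for some }x\in\theta\Box.\tag{7}$$

Suppose not. Then $\tilde p$ maps $\theta\Box$ into $U$, so $\xi\mapsto R(\tilde p(\theta\xi))$ is a continuous map $\Box\to|\Sigma|$. For $\xi\in\partial\Box$, consider the segment from $\Phi(\theta\xi,0)=\theta Wf(\xi)$ to $\tilde p(\theta\xi)$. It lies in the convex set $Q$. By (6), we have $\psi\ge\theta-\lambda t>0$ on it, so it lies in $U$. Applying $R$ to these segments gives a homotopy from $f$ to the boundary restriction of a map defined on all of $\Box$. Hence, $f$ is null-homotopic, which is a contradiction.

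By (7), $v(\varepsilon)\le\theta=2\lambda L\|\varepsilon\|$. Since $v(0)=0$, Lemma 2 proves (i).

(ii) Extend $f$ to a continuous map $\bar f:\mathbb R^n\to|\Sigma|$ with $\bar f(\xi)=f(\xi/\|\xi\|)$ for $\|\xi\|\ge1$. We approximate the square roots of its components by polynomials and square the results. This gives a polynomial map $\gamma:\mathbb R^n\to\mathbb R^r_{\ge0}$ with

$$\|\gamma(\xi)-\bar f(\xi)\|<1/\lambda\qquad\text{for }\|\xi\|\le2k.$$

Let $\nu\ge1$ bound its degree, and choose $\Lambda$ such that $\|\gamma(\xi)\|\le\Lambda\|\xi\|^\nu$ for $\|\xi\|\ge1$. Define

$$w(x):=t^{\nu+1}\,W\gamma(x/t).$$

This polynomial has coefficients of size $O(t)$, and its values lie in $Q\subseteq\mathbb R^N_{\ge0}$. Let $\varepsilon_t$ be the tightening that replaces the first and third constraint of (4) by

$$\rho\ge t,\qquad p_i+q\ge g_i(x,\rho)+w_i(x)\quad(i=0,\dots,2k).$$

By (5), for small $t$ the unique response to $x\in\Box$ is $(t,\,g(x,t),\,\Phi(x,t)+w(x))$. If $x_1\le1/2$, its last block is

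$$p=W\big(\alpha+t^{\nu+1}\gamma(x/t)\big),\qquad\alpha:=\big(\hat f(x)-t\mathbf 1\big)_+ .$$

We show that $\psi(p)>0$ for all these $x$.

First, let $\|x\|\le2kt$. If $\|x\|\le t$, then $\alpha=0$. Otherwise, $\operatorname{supp}\alpha\subseteq\operatorname{supp}\bar f(x/t)$. In both cases, $\alpha+t^{\nu+1}\bar f(x/t)$ is supported on a simplex. Lemma 3(a) gives

$$\psi(p)\ge t^{\nu+1}\big(1-\lambda\|\gamma(x/t)-\bar f(x/t)\|\big)>0.$$

Second, let $2kt\le\|x\|\le1$. The vector $\hat f(x)$ has at most $k$ nonzero entries, and they sum to $\|x\|$. Thus, $\alpha$ is supported on a simplex and $\mathbf 1^\top\alpha\ge\|x\|-kt\ge\|x\|/2$. Moreover, $t^{\nu+1}\|\gamma(x/t)\|\le\Lambda t\|x\|^\nu\le\Lambda t\|x\|$. For small $t$, we obtain

$$\psi(p)\ge(1/2-\lambda\Lambda t)\,\|x\|>0.$$

Hence, no decision with $x_1\le1/2$ is feasible, whereas $x^\circ$ is. □

**Remark 1.** *The proof also covers inexact followers. Replace the follower in (3) by any continuous map $\tilde y$ whose values are feasible for (4) and within a small distance $t$ of $y(x)$. If $f$ is not null-homotopic, then (7) and (6) show that the resulting single-level problem is solvable and that all its solutions satisfy $\|x\|\le\lambda t$. If $f$ is null-homotopic, the responses in (ii) are such maps, with errors tending to zero, and all resulting solutions satisfy $x_1>1/2$.*

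### 4.2. Undecidability

We use the theorem of Novikov (1955) and Boone (1959) in the following form; see Rotman (1995, Chapter 12). There is a finitely presented group $H$ and a computable map from Turing machines to words in the generators of $H$ such that a machine halts if and only if its word represents the identity.

**Theorem 5.** *There is a fixed upper-level problem with $n_x=2$ and $n_y=9$ for which the following is undecidable: given a rational lower-level problem, determine whether $\mathcal S$ is calm relative to lower-level tightenings. This remains true if the standing assumption holds, the follower's response to every $x\in[-1,1]^2$ is unique, and $\mathcal S(0)$ is a known single point. It also remains true for outer semicontinuity in place of calmness, and if only polynomial tightenings are allowed.*

*Proof.* Fix a finite two-dimensional simplicial complex $\Sigma$ with fundamental group $H$, together with edge loops that represent the generators. A word determines a closed edge path and hence a rational piecewise affine map $f:\partial[-1,1]^2\to|\Sigma|$. This map is null-homotopic if and only if the word represents the identity.

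We form Problem (3) with $n=2$ and $k=3$, so that the follower has $N+2=9$ variables. By Theorem 4, each of the stated stability properties fails if and only if the machine that produced the word halts. □

In particular, it does not suffice to test constant perturbations, affine ones (which perturb $C$ as well as $b$), or those of any degree that can be computed in advance.

**Corollary 1.** *For every computable function $\chi:\mathbb N\to\mathbb N$, there is an instance as in Theorem 5, say of encoding length $s$, with the following property. The mapping $\mathcal S$ is calm relative to polynomial lower-level tightenings of degree at most $\chi(s)$, but it is not outer semicontinuous relative to those of some larger degree.*

*Proof.* For a given degree bound, calmness is a first-order sentence over the reals in which the coefficients of the perturbation are quantified. It is therefore decidable (Tarski 1951). If the claim were false, Theorem 4 would show that calmness up to degree $\chi(s)$ holds exactly if $f$ is not null-homotopic. This would decide the halting problem. □

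### 4.3. Matching Upper Bounds

We return to a general rational instance of (1). Let $X^*$ be the projection of $\mathcal S(0)$ onto the $x$-space, and define

$$X_\tau:=\{x\in\Omega:\operatorname{dist}(x,X^*)\le\tau\},\qquad G:=\{(x,\delta^l):(x,y)\in\mathcal F(0,\delta^l)\text{ for some }y\}.$$

We take $\Omega$ to be rational. Then $X^*$ and $G$ are computable finite unions of rational polyhedra. We call a pair $(t,\tau)$ *erasing* if there is a continuous map $X_\tau\to[-t,0]^\ell$ whose graph avoids $G$. The next lemma reduces all small scales to a single one.

**Lemma 4.** *One can compute rational numbers $\kappa_0,\tau_0>0$ such that either all or none of the pairs $(t,\tau)$ with $0<\kappa_0t\le\tau\le\tau_0$ are erasing.*

*Proof.* Consider the sets

$$Z':=\{(x,t,\tau):(t,\tau)\in[0,1]^2,\ x\in X_\tau\},\qquad Z:=\{(x,t,\tau,\delta^l):(x,t,\tau)\in Z',\ \delta^l\in[-t,0]^\ell\},$$

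and let $Z_G\subseteq Z$ be defined by $(x,\delta^l)\in G$. All three are finite unions of rational polytopes. There are triangulations for which both projections $Z\to Z'\to[0,1]^2$ are simplicial and $Z_G$ is a subcomplex (Rourke and Sanderson 1972, Chapter 2). Their construction only requires intersecting, projecting, and subdividing polytopes, so it is effective for rational data. A pair is erasing if and only if the map $Z\to Z'$, restricted to the fibers over that pair, has a continuous section that avoids $Z_G$.

Take two pairs in the interior of the same triangle of $[0,1]^2$, with barycentric coordinates $(\mu_j)_{j=1}^3$ and $(\mu'_j)_{j=1}^3$. For a point of $Z$ or $Z'$ over the first pair, multiply the barycentric coordinate of each vertex that lies over the $j$th corner by $\mu'_j/\mu_j$. This defines homeomorphisms from the fibers over the first pair onto those over the second. They commute with the projection $Z\to Z'$. They also preserve $Z_G$, because every point stays in its open simplex. Hence, one pair is erasing if and only if the other one is.

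Finally, one triangle has an edge on the axis $t=0$ that ends at the origin. Its interior contains $\{0<\kappa_0t\le\tau\le\tau_0\}$ for suitable computable $\kappa_0$ and $\tau_0$. □

**Theorem 6.** *Let the data be rational and let the standing assumption hold. Relative to lower-level tightenings, the following are equivalent.*

*(a) $\mathcal S$ is calm.*

*(b) $\mathcal S$ is outer semicontinuous.*

*(c) The pair $(\tau_0/\kappa_0,\tau_0)$ is not erasing.*

*The instances that violate these conditions form a recursively enumerable set, which is many-one complete. For $n_x=1$, the conditions are decidable.*

*Proof.* We know that (a) implies (b). If (c) fails, then $(t,\tau_0)$ is erasing for all small $t>0$ by Lemma 4. By Tietze's theorem, the corresponding maps extend to tightenings $\varepsilon_t$ on $\Omega$ of norm at most $t$. The sets $\mathcal S(\varepsilon_t)$ are nonempty by Lemma 1, uniformly bounded, and at distance at least $\tau_0$ from $\mathcal S(0)$. Thus, (b) fails.

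Now assume (c), and let $\varepsilon$ be a tightening of small norm $t>0$. By Lemma 4, $(t,\kappa_0t)$ is not erasing. Hence, there are $(x^*,y^*)\in\mathcal S(0)$ and $x$ with $\|x-x^*\|\le\kappa_0t$ and $(x,\varepsilon^l(x))\in G$. Let $\varphi$ denote the follower's optimal value. The points $y$ with $(x,y)\in\mathcal F(\varepsilon)$ form the nonempty polyhedron

$$By\ge a-Ax,\qquad Dy\ge b-Cx-\varepsilon^l(x),\qquad e^\top y\le\varphi(x,\varepsilon^l(x)).$$

Its right-hand side differs by $O(t)$ from that of the unperturbed system at $x^*$. It therefore contains a point within distance $O(t)$ of $y^*$, and Lemma 2 gives (a).

For the remaining claims, put $(t,\tau):=(\tau_0/\kappa_0,\tau_0)$. Since $G$ is closed and $X_\tau$ is compact, avoiding $G$ is an open condition on the map. Bernstein polynomials on $\Omega$ approximate continuous maps into $[-t,0]^\ell$ without leaving this box. Hence, the pair is erasing if and only if this is witnessed by a polynomial map. For each degree, the existence of such a map is decidable, which proves recursive enumerability. The standing assumption is itself decidable, being a first-order sentence, and completeness follows from the proof of Theorem 5.

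Let $n_x=1$. Then $X_\tau$ is a finite union of disjoint compact intervals, which can be treated separately. For such an interval $J$, the complement of $G$ in $J\times[-t,0]^\ell$ is a union of relatively open convex sets $O_1,\dots,O_s$, each given by linear inequalities. Call a finite sequence of points a *chain* if its $x$-coordinates increase strictly from one end of $J$ to the other and any two consecutive points lie in a common $O_i$.

A continuous map that avoids $G$ yields a chain by compactness, and a chain yields such a map by linear interpolation. In a shortest chain, no $O_i$ serves two steps, since the points in between could be skipped. It thus suffices to test chains with at most $s$ steps, which amounts to finitely many linear feasibility problems. □

## 5. Pricing Problems

We now take $F(x,y)=-x^\top y_1$ with $y=(y_1,y_2)$, $B=0$, $C=0$, and the follower's objective $(c+x)^\top y_1+d^\top y_2$. The first part of the next theorem extends Theorem 10 of Lefebvre et al. (2026) to decision-dependent perturbations. Like their proof, ours fixes the follower's active set.

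**Theorem 7.** *Let the standing assumption hold for the pricing problem. Then $\mathcal S$ is calm relative to all perturbations with $\varepsilon^u\ge0$. It is calm relative to upper-level tightenings if and only if it is calm relative to constant upper-level tightenings.*

*Proof.* We first show that the value bound of Lemma 2 again implies calmness. Let $t:=\|\varepsilon\|$ be small, $v(\varepsilon)\le v(0)+Lt$, $(x,y)\in\mathcal S(\varepsilon)$, and $\delta:=\varepsilon(x)$. Let $I$ be the follower's active set at $y$. Denote by $Y_I(\delta)$ the face of the perturbed follower's polytope on which the rows in $I$ are active. Let $X_I$ be the polyhedron of prices $x'$ for which $(c+x',d)$ is a nonnegative combination of these rows.

We have $x\in X_I$, so $\{x\}\times Y_I(\delta)\subseteq\mathcal F(\varepsilon)$. The linear function $F(x,\cdot)$ attains its minimum over $Y_I(\delta)$ at the relative interior point $y$. Hence, it equals $v(\varepsilon)$ on the whole face.

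There are finitely many sets $I$, so all following constants can be chosen uniformly. By Theorem 1, $Y_I(0)$ is nonempty for small $t$, and its Hausdorff distance from $Y_I(\delta)$ is then $O(t)$. Thus, $x$ satisfies the linear system

$$x'\in X_I,\qquad Ax'\ge a,\qquad F(x',w)\le v(0)\ \text{ for all vertices }w\text{ of }Y_I(0)$$

up to an error of $O(t)$. By Theorem 1, the system has a solution $x^*$ within distance $O(t)$ of $x$. Then $\{x^*\}\times Y_I(0)\subseteq\mathcal S(0)$, and so $\operatorname{dist}((x,y),\mathcal S(0))=O(t)$.

It remains to verify the value bound. If $\varepsilon^u\ge0$, an optimal price $x^*$ stays admissible. The follower's problem at $x^*$ stays feasible, and its solution set moves by $O(t)$, so the bound holds. If $\varepsilon$ is an upper-level tightening, then $v(\varepsilon)\le v(-t\mathbf 1,0)$. Calmness relative to constant tightenings bounds the right-hand side by $v(0)+O(t)$. The converse implication is trivial. □

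## 6. Conclusion

Under our standing assumption, decision dependence changes exactly one of the cases in Table 1. For lower-level tightenings, calmness depends on whether a map is null-homotopic (Theorem 4). It is undecidable with two leader variables (Theorem 5) and decidable with one (Theorem 6). In particular, no algorithm can certify all instances that are calm in this sense, although the larger class of all perturbations admits the elementary criterion (2).

Several questions remain. We do not know the least number of follower variables for which undecidability occurs, nor the exact complexity for one leader variable. Moreover, our standing assumption excludes coupling equations. For those, the results of Franek and Krčál (2015) suggest that relaxations may meet topological obstructions as well.
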